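\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\STAB}{STAB}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Quasi-Polynomial Algorithm for Totally $\Delta$-modular Integer Programs with Two Nonzeros per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Totally $\Delta$-modular Integer Programs with Two Nonzeros per Row}
\institute{}
\maketitle

\begin{abstract}
Consider an integer program with $n$ variables, whose matrix has at most two nonzeros per row and all minors bounded by $\Delta$ in absolute value. Fiorini, Joret, Weltge and Yuditsky proved, by means of the graph minor structure theorem, that it is solvable in polynomial time when $\Delta$ is fixed.

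We show that $\Delta$ does not have to be fixed: the problem can be solved in time $(n\Delta)^{O(\log\Delta\,\log\log\Delta)}$ times a polynomial in the input size, which is quasi-polynomial in $n$ and $\Delta$. The main step is a deterministic algorithm for the weighted independent set problem in $n$-vertex graphs with at most $k$ vertex-disjoint odd cycles. Its running time is $n^{O(k\log(k+1))}$ times a polynomial in the input size.

The proof uses no structural graph theory. It is based on the following polyhedral theorem. In such a graph, a fractional independent set that has slack at least a suitable constant multiple of $\log(k+1)$ on every odd cycle is a convex combination of independent sets. The logarithmic order of this threshold is optimal.
\end{abstract}

\section{Introduction}

\subsection{Basic Definitions And Notations}

The binary size of the input is denoted by $s$. All graphs are finite and simple. For a graph $G=(V,E)$ and $U\subseteq V$, we write $G[U]$ for the subgraph induced by $U$, $G-U$ for $G[V\setminus U]$, and $\Gamma(U)$ for the set of vertices with a neighbour in $U$. For weights $w\in\ZZ_+^V$, the maximum weight of an independent set is $\alpha(G,w)$.

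\begin{definition}
An integer matrix is \emph{totally $\Delta$-modular} if each of its square sub-matrices has determinant at most $\Delta$ in absolute value. The \emph{odd-cycle packing number} $\nu(G)$ is the largest number of pairwise vertex-disjoint odd cycles in $G$.
\end{definition}

The two notions are related: if $G$ has an edge, then the largest absolute value of a minor of its edge-vertex incidence matrix is $2^{\nu(G)}$, see \cite{MinorsGraphs}.

\begin{definition}
Let $\STAB(G)$ be the convex hull of the characteristic vectors of the independent sets of $G$, and let
$$
P(G)=\{x\in[0,1]^V\colon x_u+x_v\le 1\text{ for all }uv\in E\}.
$$
For $x\in P(G)$, the \emph{slack} of an edge $uv$ is $\ell_x(uv)=1-x_u-x_v\in[0,1]$. The slack $\ell_x(C)$ of a cycle $C$ is the sum of the slacks of its edges.
\end{definition}

If $x$ is the characteristic vector of an independent set $I$, then $\ell_x(C)$ is the number of edges of $C$ with no end in $I$. The classical odd-cycle inequalities for $\STAB(G)$ read $\ell_x(C)\ge1$.

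\subsection{Description of Results and Related Work}

Let $A\in\ZZ^{m\times n}$ be totally $\Delta$-modular, $b\in\ZZ^m$ and $c\in\ZZ^n$. We consider the problem
\begin{gather}
c^\top x\to\max\notag\\
\begin{cases}
Ax\le b\\
x\in\ZZ^n.
\end{cases}\tag{ILP}\label{ILP}
\end{gather}

Gribanov \cite{GRIB} proposed to look for special cases of integer programming whose complexity grows polynomially with the largest minor. He gave algorithms of this kind for programs with a fixed number of constraints besides the variable bounds. His motivating example with many constraints is the maximum independent set problem (shortly MAX-IS), for which $\Delta=2^{\nu(G)}$.

For graphs with $\nu(G)\le k$ and $k$ fixed, MAX-IS admits a PTAS, see \cite{BOCK}. Exact polynomial-time algorithms were found for $k=1$ in \cite{BIMODULAR} and for graphs of bounded genus in \cite{GENUS}. Then Fiorini, Joret, Weltge and Yuditsky \cite{FJWY} solved the weighted problem in polynomial time for every fixed $k$. They deduced the same for \eqref{ILP} with two nonzeros per row and fixed $\Delta$. Their results were extended to a constant number of additional rows and columns in \cite{KOBER}, and to graphs of bounded odd-cycle-packing-treewidth in \cite{OCPTW}.

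The algorithm of \cite{FJWY} is a dynamic program over a near-embedding of $G$ in a surface. The near-embedding comes from Reed's theorem on Escher walls \cite{REED} and the graph minor structure theorem \cite{RS}, and the running time inherits its dependence on $k$ from this structure. We give a different algorithm, whose exponent is almost linear in $k$.

\begin{theorem}\label{IS_th}
Let $G$ be an $n$-vertex graph with $\nu(G)\le k$, where $k\ge1$, and let $w\in\ZZ_+^V$. An independent set of maximum weight can be found by a deterministic algorithm with the complexity bound
$$
n^{O(k\log(k+1))}\cdot\poly(s).
$$
\end{theorem}

\begin{theorem}\label{ILP_th}
Let $\Delta\ge4$ be given, and let $A$ be totally $\Delta$-modular with at most two nonzeros per row. Then \eqref{ILP} can be solved by a deterministic algorithm with the complexity bound
$$
(2n\Delta+1)^{\log_2\Delta}\cdot n^{O(\log\Delta\,\log\log\Delta)}\cdot\poly(s).
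$$
\end{theorem}

Both theorems are proved in Section \ref{alg_sec}. All hidden constants are absolute. Polynomiality for fixed $k$ or $\Delta$ is the result of \cite{FJWY}. To the best of our knowledge, an exponent almost linear in $k$ was not known before, nor was any proof of polynomiality without graph minor theory.

\begin{corollary}\label{main_cor}
The problem \eqref{ILP} with two nonzeros per row and $\Delta\le n^{O(1)}$ is solvable in time $n^{O(\log n\,\log\log n)}\cdot\poly(s)$. The weighted MAX-IS problem on graphs with $\nu(G)=o(n/\log^2n)$ is solvable in time $2^{o(n)}\cdot\poly(s)$.
\end{corollary}

The algorithm rests on an \emph{inner} approximation of $\STAB(G)$. For $k\ge1$, put
\begin{gather*}
L(k)=256\,\lceil\log_2(4k+2)\rceil,\\
Q_k(G)=\{x\in P(G)\colon \ell_x(C)\ge L(k)\text{ for every odd cycle }C\text{ of }G\}.
\end{gather*}

\begin{theorem}\label{poly_th}
If $\nu(G)\le k$, then $Q_k(G)\subseteq\STAB(G)$.
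\end{theorem}

The proof is given in Section \ref{poly_sec}. The point is that $L(k)$ does not depend on $n$.

The inequalities $\ell_x(C)\ge L(k)$ are in general not valid for $\STAB(G)$. However, an independent set that violates one of them has at most $n^{L(k)}$ possible intersections with $C$, and deleting $C$ decreases $\nu(G)$. So we can optimize over $Q_k(G)$ and treat the violating sets by recursion.

\begin{remark}[Origins of the tools]
Long shortest odd cycles are used in the approximation schemes of \cite{BOCK,DP} to find large bipartite subgraphs, and Lemma \ref{cover_lm} is in the same spirit. The random partition in Lemma \ref{field_lm} is the clustering by exponential shifts of \cite{MPX}, applied to a cover as in \cite{CF}. Rounding by a common random threshold is classical, see \cite{BTV}. Section \ref{alg_sec} is related to the round-or-cut method of \cite{CFLP}. Our contribution is to let the threshold vary over the graph, at a speed limited by the slacks, while it stays exactly uniform at each vertex. This rounding loses nothing, so it can be used in an exact algorithm.
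\end{remark}

\begin{remark}[How far can the bounds be improved?]\label{lower_rm}
Since $\nu(G)\le n/3$, the bound $2^{o(k)}\cdot\poly(s)$ in Theorem \ref{IS_th} would give the bound $2^{o(n)}$ for MAX-IS on all graphs. Our bound is $2^{O(k\log^2n)}\cdot\poly(s)$.

The threshold in Theorem \ref{poly_th} has the right order. By the probabilistic construction of Erd\H{o}s \cite{ERDOS}, for all large $k$ there is a $k$-vertex graph of girth $\Omega(\log k)$ whose independent sets have fewer than $k/4$ vertices. The point $(1/4,\dots,1/4)$ has slack $\Omega(\log k)$ on each of its cycles and is not in $\STAB(G)$.
\end{remark}

\begin{remark}[One knapsack constraint]\label{knap_rm}
Theorem \ref{ILP_th} does not extend to matrices with one additional dense row, unless NP has quasi-polynomial algorithms. This follows from the standard reduction for the partially ordered knapsack problem, see \cite{JN}. Given a graph $(V,E)$ and $r\ge2$ with $\binom r2\le|E|$, maximize $\sum_vx_v+(|V|+1)\sum_ey_e$ over binary variables subject to
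$$
x_v+y_e\le1\quad(v\in e\in E),\qquad \sum_ey_e\le\binom r2 .
$$
An optimal solution selects $\binom r2$ edges that cover as few vertices as possible, so it decides whether there is an $r$-clique. The matrix without the last row is totally unimodular. Expansion along the last row shows that $\Delta\le|E|$.
\end{remark}

\section{Proof of Theorem \ref{poly_th}}\label{poly_sec}

Fix a graph $G$ with $\nu(G)\le k$ and a point $x\in Q_k(G)$. We regard $\ell=\ell_x$ as a length function on the edges; zero lengths are allowed. Let $d$ be the shortest-path distance in $G$. The distance between different components and the distance to the empty set are infinite. Put
$$
N=4k+1,\qquad R=\ln(N+1),\qquad \rho=32R.
$$
Since $256(\log_2y-\ln y)>2$ for $y\ge6$, every odd cycle $C$ satisfies
\begin{equation}\label{long_eq}
\ell(C)\ge L(k)>8\rho+2.
\end{equation}

We will construct a random independent set that contains each vertex $v$ with probability exactly $x_v$.

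\subsection{A Cover by Bipartite Subgraphs}

\begin{lemma}\label{cover_lm}
There are sets $B_1,\dots,B_N\subseteq V$, possibly empty, with the following properties:
\begin{enumerate}
\item every graph $G[B_j]$ is bipartite;
\item for every $v\in V$, the ball $D(v)=\{u\colon d(v,u)\le\rho\}$ is contained in some $B_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G_1=G$. As long as $G_i$ is not bipartite, let $C_i$ be an odd cycle of $G_i$ of minimum length $\lambda_i$, and put $G_{i+1}=G_i-V(C_i)$. The cycles are vertex-disjoint, so we stop with a bipartite graph $G_{p+1}$, where $p\le k$. Let $d_i$ be the shortest-path distance in $G_i$.

Walk once around $C_i$, and give each vertex the length walked before it is first reached. Split $[0,\lambda_i]$ into four intervals of length $\lambda_i/4$. From each interval that receives a vertex, choose one such vertex and call it a \emph{centre}. Then every vertex of $C_i$ is within $d_i$-distance $\lambda_i/4$ of a centre. For each centre $a$ of $C_i$, put
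$$
B(a)=\{u\in V(G_i)\colon d_i(a,u)\le\lambda_i/4+2\rho\}.
$$
Our family consists of these at most $4k$ sets, the set $V(G_{p+1})$, and enough empty sets to have $N$ members.

We check the first property for $B(a)$. A shortest-path tree of $G_i$ rooted at $a$ restricts to a spanning tree of $G_i[B(a)]=G[B(a)]$. Colour its vertices by the parity of the number of edges on the tree path from $a$. Suppose that an edge joins two vertices of the same colour. This edge has length at most $1$. With the two tree paths it forms an odd closed walk in $G_i$ of length at most
$$
2(\lambda_i/4+2\rho)+1=\lambda_i/2+4\rho+1<\lambda_i,
$$
where we used \eqref{long_eq}. This walk contains an odd cycle shorter than $C_i$, a contradiction.

We check the second property. If $D(v)$ meets none of the cycles $C_i$, then $D(v)\subseteq V(G_{p+1})$. Otherwise, let $i$ be the least index such that $D(v)$ contains a vertex $z$ of $C_i$. Then $D(v)\subseteq V(G_i)$. Shortest paths from $v$ to the vertices of $D(v)$ stay in $D(v)$, so $d_i(z,u)\le2\rho$ for all $u\in D(v)$. Hence $D(v)\subseteq B(a)$ for a centre $a$ of $C_i$ with $d_i(a,z)\le\lambda_i/4$.\qed
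\end{proof}

For each $j$, fix a proper colouring $\sigma_j\colon B_j\to\{-1,1\}$ of $G[B_j]$.

\subsection{Gluing the Colourings}

Next we combine the colourings $\sigma_j$ into one random real function on $V$. Its values at the two ends of an edge are opposite up to an error proportional to the slack, and none of its values is too concentrated.

\begin{lemma}\label{field_lm}
There is a random vector $Y\in\RR^V$ with the following properties:
\begin{enumerate}
\item with probability $1$, we have $|Y_u+Y_v|\le\ell(uv)/8$ for all $uv\in E$;
\item every $Y_v$ has a probability density bounded by $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_N$ and $T$ be independent random variables, where each $\xi_j$ has density $e^{-t}/(1-e^{-R})$ on $[0,R)$, and $T$ is uniform on $[1,2]$. Define the \emph{score} of an index $j$ at a vertex $v$ by
$$
S_j(v)=\xi_j+\frac1{32}\min\{\rho,\;d(v,V\setminus B_j)\}.
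$$
With probability $1$, the $N$ scores at each vertex are distinct. Let $j(v)$ be the index with the largest score at $v$, and put
$$
\gamma_v=S_{j(v)}(v)-\max_{j\ne j(v)}S_j(v)>0.
$$
By Lemma \ref{cover_lm}, some score at $v$ is at least $\rho/32=R$. If $v\notin B_j$, then $S_j(v)=\xi_j<R$. Therefore $v\in B_{j(v)}$, and we can define
$$
Y_v=T\cdot\sigma_{j(v)}(v)\cdot\gamma_v .
$$

\emph{The first property.} Let $uv\in E$ and $\delta=\ell(uv)/32$. By the triangle inequality, $|S_j(u)-S_j(v)|\le\delta$ for all $j$.

Suppose that $j(u)=j(v)=j$. Then $uv$ is an edge of $G[B_j]$, so $\sigma_j(u)=-\sigma_j(v)$. Hence $|Y_u+Y_v|=T|\gamma_u-\gamma_v|\le2T\delta$.

Suppose that $j(u)=i$ and $j(v)=j$ are different. Then
$$
\gamma_u+\gamma_v\le\bigl(S_i(u)-S_j(u)\bigr)+\bigl(S_j(v)-S_i(v)\bigr)\le2\delta,
$$
and again $|Y_u+Y_v|\le2T\delta$. It remains to note that $2T\delta\le4\delta=\ell(uv)/8$.

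\emph{The second property.} Fix $v\in V$ and $t>0$. For every real $a$, we have
\begin{equation}\label{exp_eq}
\Pr[a\le\xi_j\le a+t]\le t\cdot\bigl(\Pr[\xi_j\ge a]+1/N\bigr).
\end{equation}
Indeed, the left-hand side is zero if $a\ge R$. Otherwise, put $a_+=\max\{a,0\}$. On $[a,a+t]$ the density of $\xi_j$ is at most
$$
\frac{e^{-a_+}}{1-e^{-R}}=\frac{e^{-a_+}-e^{-R}}{1-e^{-R}}+\frac1{e^R-1}=\Pr[\xi_j\ge a]+\frac1N .
$$

Fix $j$ and condition on all $\xi_i$ with $i\ne j$. There is a number $a$ such that, up to events of probability zero, $j(v)=j$ holds if and only if $\xi_j\ge a$, and in this case $\gamma_v=\xi_j-a$. Averaging \eqref{exp_eq} over the conditioning gives
$$
\Pr[\,j(v)=j\text{ and }\gamma_v\le t\,]\le t\cdot\bigl(\Pr[\,j(v)=j\,]+1/N\bigr).
$$
Summing over $j$, we obtain
\begin{equation}\label{gap_eq}
\Pr[\gamma_v\le t]\le2t\qquad\text{for all }t>0.
\end{equation}

Given $\xi_1,\dots,\xi_N$, the variable $Y_v$ is uniform on $[\gamma_v,2\gamma_v]$ or on $[-2\gamma_v,-\gamma_v]$. So $Y_v$ has a density. By \eqref{gap_eq}, its value at a point $y\ne0$ is at most
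$$
\EE\Bigl[\frac{\mathbf 1\{|y|/2\le\gamma_v\le|y|\}}{\gamma_v}\Bigr]\le\frac2{|y|}\cdot\Pr\bigl[\gamma_v\le|y|\bigr]\le4 .
$$
This proves the lemma.\qed
\end{proof}

\subsection{Putting Things Together}

Let $F_v(t)=\Pr[Y_v\le t]$. By Lemma \ref{field_lm}, the function $F_v$ is $4$-Lipschitz. In particular, it is continuous, so $U_v=F_v(Y_v)$ is uniform on $[0,1]$. Consider the random set
$$
I=\{v\in V\colon U_v<x_v\}.
$$
It contains each vertex $v$ with probability $x_v$.

We claim that $I$ is independent with probability $1$. Let $uv\in E$ and $\eta=\ell(uv)/8$. Since $Y_u\le\eta-Y_v$ with probability $1$, for every real $t$ we have
$$
F_u(t)\ge\Pr[Y_v\ge\eta-t]=1-F_v(\eta-t).
$$
Also $Y_u\ge-Y_v-\eta$ with probability $1$. We use in turn the monotonicity of $F_u$, the last display with $t=-Y_v-\eta$, and the Lipschitz bound for $F_v$:
$$
U_u\ge F_u(-Y_v-\eta)\ge1-F_v(Y_v+2\eta)\ge1-U_v-8\eta .
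$$
Thus $U_u+U_v\ge1-\ell(uv)=x_u+x_v$, and $u$ and $v$ cannot both belong to $I$.

So $x$ is the expected characteristic vector of a random independent set, that is, $x\in\STAB(G)$. Theorem \ref{poly_th} is proved.

\section{Proof of Theorems \ref{IS_th} and \ref{ILP_th}}\label{alg_sec}

Fix $k\ge1$ and put $L=L(k)$. The same $k$ and $L$ are used for all induced subgraphs of the input graph. A maximum over the empty set is $-\infty$.

\subsection{Finding the Relevant Cycles}

For a family $\mathcal C$ of odd cycles of $G$, put
$$
Q(\mathcal C)=\{x\in P(G)\colon\ell_x(C)\ge L\text{ for all }C\in\mathcal C\}\supseteq Q_k(G).
$$

\begin{lemma}\label{cycles_lm}
In polynomial time one can compute $q=\max\{w^\top x\colon x\in Q_k(G)\}$ and a family $\mathcal C$ of at most $n+1$ odd cycles such that
\begin{equation}\label{same_eq}
\max\{w^\top x\colon x\in Q(\mathcal C)\}=q.
\end{equation}
\end{lemma}

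\begin{proof}
The polytope $Q_k(G)$ has a polynomial-time separation oracle. Given $x$, we first check the inequalities of $P(G)$. If they hold, the lengths $\ell_x$ are nonnegative. Then an odd cycle of minimum length can be found by shortest-path computations in the bipartite double cover of $G$, and we compare its length with $L$.

We use the equivalence of separation and optimization \cite[Theorem 6.4.9]{GLS}. It gives a deterministic oracle-polynomial algorithm that maximizes a linear function over a rational polytope or reports that the polytope is empty. This algorithm knows the polytope only through the number of variables, a bound on the size of each defining inequality, and the answers of a separation oracle.

Run it on $Q_k(G)$, and let $\mathcal C$ consist of the polynomially many cycles returned by the oracle. Every answer given in this run is also a correct answer for $Q(\mathcal C)$. So the same run is a valid run on $Q(\mathcal C)$, and \eqref{same_eq} holds.

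Now remove cycles from $\mathcal C$ one at a time, as long as \eqref{same_eq} is preserved. Each test is an explicit linear program. If the final family is nonempty, then the convex sets
$$
\{x\in P(G)\colon w^\top x>q,\ \ell_x(C)\ge L\}\subseteq\RR^n,\qquad C\in\mathcal C,
$$
form a minimal family with empty intersection. By Helly's theorem, $|\mathcal C|\le n+1$.\qed
\end{proof}

\subsection{The Recursion}

Call a set $J\subseteq V(C)$ a \emph{pattern} of an odd cycle $C$ if $J$ is independent in $G$ and fewer than $L$ edges of $C$ have no end in $J$.

\begin{lemma}\label{pattern_lm}
An odd cycle has at most $n^L$ patterns, and they can be listed in time $n^{L+O(1)}$.
\end{lemma}

\begin{proof}
Let $J$ be a pattern of $C$, and let $Z$ be the set of edges of $C$ with no end in $J$. Every other edge of $C$ has exactly one end in $J$. Since $C$ is odd, $Z\ne\emptyset$. The ends of the edges of $Z$ are outside $J$, and membership in $J$ alternates along the other edges of $C$. So $Z$ determines $J$. There are at most $n+n^2+\dots+n^{L-1}\le n^L$ choices of $Z$.\qed
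\end{proof}

\begin{algorithm}[H]
\caption{The procedure $\mathrm{Value}(G)$}\label{main_alg}
\begin{algorithmic}[1]
\REQUIRE a graph $G$ with $\nu(G)\le k$ and weights $w$;
\ENSURE the number $\alpha(G,w)$;
\STATE \textbf{if} $G$ has no vertices \textbf{then return} $0$;
\STATE compute $q$ and $\mathcal C$ by Lemma \ref{cycles_lm}, and put $best:=q$;
\FORALL{$C\in\mathcal C$ and all patterns $J$ of $C$}
\STATE $best:=\max\bigl\{best,\ w(J)+\mathrm{Value}\bigl(G-(V(C)\cup\Gamma(J))\bigr)\bigr\}$;
\ENDFOR
\RETURN $best$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{correct_lm}
Algorithm \ref{main_alg} returns $\alpha(G,w)$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. By Theorem \ref{poly_th}, $q\le\alpha(G,w)$. By induction, each new candidate in Line 4 is the weight of an independent set of $G$. Hence $best\le\alpha(G,w)$.

Conversely, let $I$ be an independent set of maximum weight, and let $z$ be its characteristic vector. If $z\in Q(\mathcal C)$, then $w(I)\le q\le best$ by \eqref{same_eq}. Otherwise, $\ell_z(C)<L$ for some $C\in\mathcal C$. Then $J=I\cap V(C)$ is a pattern of $C$, and $I\setminus J$ is an independent set of $G-(V(C)\cup\Gamma(J))$. So the candidate in Line 4 for this pair $C,J$ is at least $w(I)$.\qed
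\end{proof}

\subsection{The Complexity Bound for MAX-IS}

Each recursive call deletes the vertices of an odd cycle, and the cycles deleted along one branch are vertex-disjoint. So the recursion depth is at most $k$. By Lemmas \ref{cycles_lm} and \ref{pattern_lm}, each call makes at most $(n+1)\,n^L$ further calls. The total number of calls is at most
$$
(k+1)\cdot\bigl((n+1)\,n^L\bigr)^k=n^{O(k\log(k+1))},
$$
and the work inside one call is $n^{L}\cdot\poly(s)$.

To find an optimal set, go through the vertices once, and delete a vertex whenever this does not change $\alpha$. This takes $n$ more runs of Algorithm \ref{main_alg}. Each vertex of the remaining graph belongs to all of its optimal independent sets. Hence the remaining vertices form an independent set of weight $\alpha(G,w)$. Theorem \ref{IS_th} is proved.

\begin{remark}
The number $k$ need not be known. The proof of Theorem \ref{poly_th} uses the assumption $\nu(G)\le k$ only to ensure that the greedy procedure of Lemma \ref{cover_lm} finds at most $k$ cycles. Start with $k=1$. In each call with $Q_k(G)\ne\emptyset$, run this procedure for a point of $Q_k(G)$ that attains $q$. If it finds more than $k$ cycles, or if the recursion depth exceeds $k$, then $\nu(G)>k$, and we restart with $k+1$.
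\end{remark}

\subsection{The Complexity Bound for Integer Programs}

We use the reduction of Fiorini, Joret, Weltge and Yuditsky. It is based on linear programming and proximity, and is independent of the graph minor part of their paper.

\begin{lemma}[{\cite[Section 3]{FJWY}}]\label{reduction_lm}
Let $A$ be totally $\Delta$-modular with at most two nonzeros per row. Then \eqref{ILP} reduces to at most $(2n\Delta+1)^{\log_2\Delta}$ instances of the weighted MAX-IS problem, on graphs $G$ with $O(n^2)$ vertices and $\nu(G)\le\log_2\Delta$. The reduction takes polynomial time per instance.
\end{lemma}

Here the instances correspond to the values of at most $\log_2\Delta$ variables, which are guessed within distance $n\Delta$ of an optimal solution of the LP relaxation. Applying Theorem \ref{IS_th} with $k=\lfloor\log_2\Delta\rfloor$ to each instance, we get the bound
$$
(2n\Delta+1)^{\log_2\Delta}\cdot n^{O(\log\Delta\,\log\log\Delta)}\cdot\poly(s),
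$$
which proves Theorem \ref{ILP_th}. Corollary \ref{main_cor} follows by substitution into Theorems \ref{IS_th} and \ref{ILP_th}.

\section*{Conclusion}

For graphs with at most $k$ vertex-disjoint odd cycles, raising the right-hand side of the odd-cycle inequalities from $1$ to $L(k)=O(\log(k+1))$ turns an outer approximation of $\STAB(G)$ into an inner one. This gives an exact algorithm for the weighted MAX-IS problem with the complexity bound
$$
n^{O(k\log(k+1))}\cdot\poly(s).
$$
For totally $\Delta$-modular integer programs with two nonzeros per row and any number of constraints, it gives the bound
$$
(n\Delta)^{O(\log\Delta\,\log\log\Delta)}\cdot\poly(s).
$$

We do not obtain a bound of the form $\Delta^{O(1)}\cdot\poly(s)$ for this class, and we do not settle the complexity of general totally $\Delta$-modular programs with fixed $\Delta$. By Remark \ref{knap_rm}, a quasi-polynomial dependence on $\Delta$ should not be expected for general matrices. It would be interesting to know for which other matrices an inner approximation like that of Theorem \ref{poly_th} exists.

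\end{document}
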